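# Reducing the Bias of Private Quantiles of Randomized Data: Tight Exponents for the Output Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Moataz and Ramon remove the bias of a differentially private sample quantile by widening the clipping range. They also study records that are observed only through Gaussian noise. We determine what bias reduction costs when the records are randomized. Consider $n$ records in $[-1,1]$, with $n$ large, and require bias at most $\beta$ on every dataset.

Under Gaussian noise of variance $\sigma^2$, at a fixed quantile level and privacy budget, the least output range is $\exp\Theta\big((n/\beta)\log(1+\sigma^2/\beta)\big)$, provided $\beta$ is small and $\sigma\ge\beta\sqrt{\log(1/\beta)}$.

For pure $\epsilon$-locally private protocols with $\epsilon\le1$, interactive or not, we find the exponent up to constant factors for every rank and every bias bounded away from 1. At constant $\epsilon$ and $\beta\in(0,1)$, the $k$-th largest record, $k\le(n+1)/2$, requires range $\exp\Theta(n^{1/3}k^{2/3})$. Both lower bounds also hold for the worst-case standard deviation.

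## 1 Introduction

Quantiles are among the statistics most often published under differential privacy [DMNS06]. When many releases are averaged, their noise cancels and their bias remains. It is therefore natural to ask for a mechanism $M$ with

$$|\mathbb E_x M-x_{(r)}|\le\beta\qquad\text{for every dataset }x\in[-1,1]^n, \tag{1}$$

where $x_{(r)}$ is the $r$-th smallest record. Always answering 0 achieves $\beta=1$.

Moataz and Ramon [MR] pursue $\beta=0$ with an exponential mechanism whose range grows quadratically in $n$, and they view this growth as the price of unbiasedness. In a second part of their work, the curator sees only $x_i+\mathcal N(0,\sigma^2)$. We ask how far bias reduction can be carried in that second setting, and whether a better way of randomizing the records would help.

With exact records, unbiasedness alone forces no growth in $n$, since a standard two-point mechanism has range $\coth(\epsilon/2)$ (Lemma 2.4). With randomized records the growth is unavoidable, and for central quantiles it is exponential. Write $k=\min(r,n+1-r)$. Our results, for large $n$, are as follows.

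- **Gaussian noise.** For $k=\Omega(n)$, fixed $\epsilon$, small $\beta$ and $\sigma\ge\beta\sqrt{\log(1/\beta)}$, the logarithm of the least range is $\Theta((n/\beta)\log(1+\sigma^2/\beta))$. If $\beta/\sigma^2$ is also small, the standard deviation is this large at *every* dataset (Theorem 4.1, Corollary 4.5).
- **Local privacy.** For $\epsilon\le1$, every rank, and $\beta$ bounded away from 1, the logarithm of the least range is
$$\Theta\Big(\sqrt{nh}\,\log\Big(1+\Big(\frac{h}{n\epsilon^4}\Big)^{1/6}\Big)\Big),\qquad h=\min\{n,\,k+\log(1/\beta)\}.$$
One round attains this bound, and interaction cannot improve it (Theorems 5.2 and 5.5).
- **Any nontrivial bias.** At a fixed noise level, quantile level and privacy budget, every fixed $\beta\in(0,1)$ costs range $\exp\Theta(n)$ on Gaussian data (Corollary 5.3).

Section 2 fixes notation and Section 3 discusses earlier work. Sections 4 and 5 treat the two models, and Section 6 lists what remains open. The proofs are in the appendix.

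## 2 Preliminaries

We use the following conventions.

- Records lie in $[-1,1]$. Other intervals follow by rescaling. Logarithms are natural.
- Replacing $x$ by $-x$ if necessary, we take $x_{(r)}$ to be the $k$-th largest record, with $k\le(n+1)/2$.
- $\mathrm{thr}_k(s)$ equals $1$ for $s\ge k$ and $-1$ otherwise. If $x\in\{-1,1\}^n$ has $s$ positive entries, then $x_{(r)}=\mathrm{thr}_k(s)$.
- $T_j$ is the Chebyshev polynomial defined by $T_j(\cos\theta)=\cos j\theta$.

**Definition 2.1 (Privacy, bias and range).** A mechanism is $\epsilon$-differentially private if replacing one record multiplies the probability of each event by at most $e^\epsilon$. It has *bias at most $\beta$* if it is integrable and satisfies (1), where the expectation includes any noise in the records. It has *range $W$* if $|M|\le W$ always. We write $V_x(M)$ for its standard deviation at $x$, and $V(M)=\sup_xV_x(M)$. Thus $V(M)\le W$.

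**Definition 2.2 (Gaussian data, [MR, Definition 5.1]).** A mechanism on Gaussian data is a randomized function of $Y=x+\sigma Z$, where $Z\sim\mathcal N(0,I_n)$ and $\sigma$ is known. Let $W_G$ be the infimum range of such mechanisms that have bias at most $\beta$ and are $\epsilon$-differentially private in $x$.

**Definition 2.3 (Local privacy).** User $i$ holds $x_i$ and private coins. In finitely many rounds, users post messages that depend on their own record and coins, on public coins, and on earlier messages. The protocol is *$\epsilon$-locally private* if the full transcript, including the public coins, is $\epsilon$-differentially private. Its output is a randomized function of the transcript.

Two standard operations turn a second-moment bound into a private mechanism of bounded range. The second is the two-point mechanism of [DJW18].

**Lemma 2.4 (Clipping and rounding).**

1. *If $\mathbb EO^2\le S^2$, clipping $O$ to $[-S^2/\beta,S^2/\beta]$ changes its mean by at most $\beta/4$.*
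2. *If $|O|\le B$, releasing $\pm B\coth(\epsilon/2)$ with probabilities $\frac12(1\pm O\tanh(\epsilon/2)/B)$ preserves the mean and is $\epsilon$-differentially private, however $O$ depends on the data.*

The first part follows from $(|o|-B)_+\le o^2/(4B)$. In the second, both probabilities lie in $[1/(1+e^\epsilon),e^\epsilon/(1+e^\epsilon)]$.

Let $\deg_\gamma(K,k)$ be the least degree of a real polynomial within $\gamma$ of $\mathrm{thr}_k$ on $\{0,\dots,K\}$. By symmetrization, it is also the least total degree of a polynomial within $\gamma$ of the corresponding threshold function on $\{-1,1\}^K$.

**Theorem 2.5 (Approximate degree, [Pat92, dW08]).** *For $1\le k\le(K+1)/2$ and $0<\gamma\le\gamma_0<1$,*

$$c_0\le\frac{\deg_\gamma(K,k)}{\sqrt{K\min\{K,\,k+\log(1/\gamma)\}}}\le C_0,$$

*where $C_0$ is absolute and $c_0>0$ depends only on $\gamma_0$.*

The sources use $0/1$ values and errors in $[2^{-K},1/3]$. Smaller errors follow from monotonicity and exact interpolation. Larger errors follow by composing with an amplifying polynomial of constant degree.

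## 3 Related work

**Bias under differential privacy:** Asi and Duchi [AD20], Kamath et al. [KMR+23], and Nikolov and Tang [NT24] prove lower bounds for unbiased or low-bias mechanisms that see exact records. Calmon et al. [CDD+25] debias functions of Laplace releases. Hillebrand et al. [HIPS26] obtain exactly unbiased order statistics from discrete Laplace noise. They prove exponential variance for their unbiased estimator of a thresholded sum, and ask what a small controlled bias can gain. Section 5 quantifies this gain for order statistics of bounded records, over all locally private protocols.

**Nonsmooth functions of normal means:** The larger of two normal means has no unbiased estimator [BC68], and in such problems vanishing bias forces diverging variance [DS89]. General bias–variance inequalities appear in [DSH23]. The method of approximating a target by a polynomial and estimating that polynomial without bias comes from [LNS99, CL11]. The one-variable exponent $\beta^{-1}\log(1/\beta)$ underlies the rate in [CL11]. Our Gaussian result gives the joint dependence on $n$, $\beta$ and $\sigma$ for a quantile, which is not a sum of one-variable functions.

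**Population recovery:** The closest results to Section 5 are due to Polyanskiy, Suresh and Wu [PSW17] and to De, O'Donnell and Servedio [DOS17]. At constant bit-flip noise, they show that estimating the probability of the all-zero string to accuracy $\beta$ takes $\exp\Theta(n^{1/3}\log^{2/3}(1/\beta))$ samples, for $\beta$ not exponentially small. This is essentially the case $k=1$ of our exponent, and we do not claim that case. We are not aware of earlier bounds for general ranks. Our reduction from interactive protocols to randomized response is that of Kairouz, Oh and Viswanath [KOV15].

**Polynomial approximation:** Robust polynomials [BNRdW07, She13] have linear degree for inputs close to Boolean values, whereas Lemma 4.2 must handle all real inputs. Its kernel is a squared modulus, as in classical multivariate Jackson theorems [Yud76]. Truncating a product function to its typical frequencies is in the spirit of [vD98].

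## 4 Gaussian randomization

Throughout this section, set

$$\kappa=\frac1\beta\log\Big(1+\frac{\sigma^2}{\beta}\Big).$$

This has order $\sigma^2/\beta^2$ when $\sigma^2\le\beta$, and order $\beta^{-1}\log(\sigma^2/\beta)$ when $\sigma^2\ge2\beta$.

### 4.1 Lower bound

**Theorem 4.1 (Cost of bias reduction on Gaussian data).** *For each $\alpha\in(0,1/2]$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\ge\alpha n$ and $0<\beta\le c\min(1,\sigma)$. Every mechanism on Gaussian data with bias at most $\beta$, private or not, satisfies*

$$V(M)\ge\beta\,e^{cn\kappa}.$$

*If also $\beta\le c\sigma^2$, then $V_x(M)\ge e^{cn\kappa}$ at every $x\in[-1,1]^n$.*

The proof is in Appendix A.1. The mean of $M$ extends to an entire function, whose growth is controlled by the variance. If the variance were small, a short Taylor expansion would approximate a threshold function on the small cube $\{-4\beta,4\beta\}^n$, contradicting Theorem 2.5.

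### 4.2 Chebyshev deconvolution mechanism - CDM

Matching this bound requires an approximation that loses no factor of $\log n$.

**Lemma 4.2.** *For all integers $n,N\ge1$ and every rank $r$, there are real numbers $c_\ell$ with $|c_\ell|\le2$ such that*

$$p(x)=\sum_{\ell\in\mathbb Z^n,\ \|\ell\|_2\le4N\sqrt n}c_\ell\prod_{i=1}^nT_{|\ell_i|}(x_i/2)$$

*satisfies $|p(x)-x_{(r)}|\le20/N$ on $[-2,2]^n$.*

**Definition 4.3 (CDM).** Take $N=\lceil40/\beta\rceil$ and the polynomial $p$ of Lemma 4.2. Define the real polynomials

$$H_j(y)=\mathbb E\,T_j\big((y+\mathrm i\sigma Z')/2\big),\qquad Z'\sim\mathcal N(0,1).$$

Form $O$ by replacing each factor $T_j(x_i/2)$ of $p$ with $H_j(Y_i)$. Clip and round $O$ as in Lemma 2.4, with $S$ the bound in (5) below.

**Theorem 4.4 (CDM guarantees).** *For all $n$, $r$, $\sigma>0$, $\epsilon>0$ and $0<\beta\le1/2$, CDM is $\epsilon$-differentially private and has bias at most $\beta$. For an absolute constant $C$, its range is at most*

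$$\coth(\epsilon/2)\exp\big(Cn(\kappa+\log(1/\beta))\big).$$

**Corollary 4.5 (Optimal range).** *Fix $\alpha\in(0,1/2]$. For sufficiently large $n$ and sufficiently small $\beta>0$, for $k\ge\alpha n$ and $\sigma\ge\beta\sqrt{\log(1/\beta)}$, and for every $\epsilon>0$,*

$$\log W_G=\Theta\Big(\frac n\beta\log\Big(1+\frac{\sigma^2}\beta\Big)+\log\coth\frac\epsilon2\Big).$$

*The thresholds and the implied constants depend only on $\alpha$.*

## 5 Locally private randomization

We now let the designer choose how the records are randomized. Set

$$h=\min\{n,\,k+\log(1/\beta)\},\qquad\rho=\frac{\sqrt{h/n}}{\epsilon^2},\qquad\Lambda=\sqrt{nh}\,\log(1+\rho^{1/3}),$$

with $h=n$ when $\beta=0$. For $\rho\le1$, $\Lambda$ has order $(nh^2/\epsilon^2)^{1/3}$.

### 5.1 Lower bound

**Lemma 5.1.** *Fix $\beta_0<1$ and $\chi_0\ge1$. Suppose each record $x_i\in\{-1,1\}$ is observed only through an independent draw from a law $P_{x_i}$. Suppose the chi-square divergence of $P_1$ from $P_{-1}$ is at most $\chi^2$, where $0<\chi\le\chi_0$. If $n\ge n_0$ and $M$ has bias at most $\beta\le\beta_0$ on $\{-1,1\}^n$, then*

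$$\log\max_{x\in\{-1,1\}^n}V_x(M)\ge c\sqrt{nh}\,\log(1+\rho_\chi^{1/3}),\qquad\rho_\chi=\frac{\sqrt{h/n}}{\chi^2}.$$

*Here $c>0$ and $n_0$ depend only on $\beta_0$ and $\chi_0$.*

**Theorem 5.2 (Cost of bias reduction under local privacy).** *For each $\beta_0<1$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$, every rank, $0<\epsilon\le1$ and $0\le\beta\le\beta_0$, every $\epsilon$-locally private protocol with bias at most $\beta$ has $V(M)\ge e^{c\Lambda}$.*

Lemma 5.1 also covers Gaussian data at biases too large for Theorem 4.1.

**Corollary 5.3.** *Fix $\sigma,\epsilon>0$ and $q,\beta\in(0,1)$, and let $r=\lceil qn\rceil$. Then $\log W_G=\Theta(n)$ as $n\to\infty$.*

### 5.2 Screened randomized response - SRR

A random cutoff reduces the quantile to a threshold on a count. We approximate that threshold by a polynomial only for counts up to $K$, and use a separate test to recognize larger counts. A similar combination of a test and a polynomial appears in [CL11].

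**Definition 5.4 (SRR).** Let $K=\min\{n,\lceil An\rho^{2/3}\rceil\}$, where $A\ge4$ is a sufficiently large absolute constant. If $h<n$, let $P$ be a polynomial of least degree within $\beta/4$ of $\mathrm{thr}_k$ on $\{0,\dots,K\}$. If $h=n$, let $P$ interpolate $\mathrm{thr}_k$ on $\{0,\dots,n\}$. Let $\widetilde P$ be the multilinear polynomial equal to $P(\sum_ib_i)$ on $\{0,1\}^n$.

1. Draw a public $U$ uniformly from $[-1,1]$. User $i$ sets $b_i=\mathbb 1\{x_i>U\}$.
2. Each user sends two independent reports $y_i,y_i'\in\{0,1\}$, each equal to $b_i$ with probability $e^{\epsilon/2}/(1+e^{\epsilon/2})$.
3. Set $B_i=((e^{\epsilon/2}+1)y_i-1)/(e^{\epsilon/2}-1)$, and define $B_i'$ from $y_i'$ in the same way.
4. Set $O=1$ if $K<n$ and $\sum_iB_i'>K/2$. Otherwise set $O=\widetilde P(B_1,\dots,B_n)$.
5. If $h<n$, clip $O$ as in Lemma 2.4, with $S^2=\max_b\mathbb E[O^2\mid b]$. Release the result.

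**Theorem 5.5 (SRR guarantees).** *For $n\ge2$, every rank, $0<\epsilon\le1$ and $0\le\beta<1$, SRR is $\epsilon$-locally private and has bias at most $\beta$. Its range is at most $e^{C\Lambda}$ for an absolute constant $C$.*

**Example 5.6.** At constant $\epsilon\le1$, Theorems 5.2 and 5.5 give the following.

| Target | Bias | Logarithm of the least range |
|---|---|---|
| $k$-th largest | constant in $(0,1)$ | $\Theta(n^{1/3}k^{2/3})$ |
| $k$-th largest | $e^{-k}$ | $\Theta(n^{1/3}k^{2/3})$ |
| median | any value in $[0,0.99]$ | $\Theta(n)$ |
| any rank | $0$ | $\Theta(n)$ |

For the median, exact unbiasedness thus has the same order of exponent as a one percent improvement on the trivial bias. On Gaussian data, by contrast, the exponent diverges as $\beta\to0$.

## 6 Conclusion

No polynomial expansion of the clipping range extends the bias guarantee sought in [MR] to central quantiles of Gaussian data at a fixed noise level. No locally private protocol with $\epsilon\le1$ achieves it either. The bounds concern bias on every dataset, so they do not prevent accurate estimation under distributional assumptions. CDM and SRR serve to show that the exponents are right, and are not proposed for practical use.

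The constants in the exponents remain open. We also do not prove matching Gaussian bounds for $k=o(n)$, or uniformly over $\sigma<\beta\sqrt{\log(1/\beta)}$.

# Appendix

## A Gaussian randomization

### A.1 Proof of Theorem 4.1

We may assume that the standard deviation to be bounded is finite. Let $c_0$ be the constant of Theorem 2.5 for $\gamma_0=1/2$, and set

$$\lambda=\min\{1,c_0\sqrt\alpha/48\},\qquad u=\lambda\sigma^2/\beta,\qquad s=\tfrac12\log(1+u).$$

For sufficiently small $c$, the hypothesis $\beta\le c\min(1,\sigma)$ gives $\beta\le1/16$ and $s\ge16\beta$. The additional hypothesis $\beta\le c\sigma^2$ gives $s\ge2$.

**Step 1: analytic continuation.** Let $\varphi(Y)=\mathbb E[M\mid Y]$. For $z\in\mathbb C^n$, put

$$m(z)=(2\pi\sigma^2)^{-n/2}\int\varphi(y)\exp\Big(-\sum_i\frac{(y_i-z_i)^2}{2\sigma^2}\Big)dy.$$

Take a real $x$ with $V_x(M)<\infty$. Under $Y\sim\mathcal N(x,\sigma^2I)$, the ratio of the kernel at $z$ to the kernel at $x$ has mean 1 and mean squared modulus $\exp(\|z-x\|_2^2/\sigma^2)$. By Cauchy–Schwarz, $m$ is entire and

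$$|m(z)-m(x)|\le V_x(M)\exp\big(\|z-x\|_2^2/(2\sigma^2)\big). \tag{2}$$

On $[-1,1]^n$, $m$ is the mean of $M$.

**Step 2: growth along a diagonal.** Fix $v\in\{-1,1\}^n$ and let $g(z)=m(zv)$ for $z\in\mathbb C$. The bias condition gives $|g(t)|\le|t|+\beta$ on $[-1,1]$. The function

$$G(\theta)=\frac{g(\sin\theta)}{\theta+\mathrm i\beta}$$

is bounded and holomorphic on the strip $0\le\operatorname{Im}\theta\le s$, and $|G|\le\sqrt2$ on the real axis. We claim that, for real $a$,

$$|G(a+\mathrm is)|\le\sqrt2\exp\big(L+n\sinh^2(s)/\sigma^2\big), \tag{3}$$

where $L=\log(1+V(M)/\beta)$ for the first assertion of the theorem, and $L=\log(1+V_x(M))$ for the second.

For the first assertion, apply (2) at the dataset $v\sin a$. Since $|\sin(a+\mathrm is)-\sin a|\le\sinh s$,

$$|g(\sin(a+\mathrm is))|\le|a|+\beta+V(M)e^{n\sinh^2(s)/(2\sigma^2)}.$$

Dividing by $|a+\mathrm i(s+\beta)|$ gives (3).

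For the second assertion, apply (2) at the given $x$. Here $|m(x)|\le2$, and the denominator of $G$ has modulus at least $s\ge2$. Moreover,

$$\|v\sin(a+\mathrm is)-x\|_2^2\le n(1+\cosh s)^2\le2n\sinh^2s.$$

This again gives (3).

The three-lines theorem now yields, throughout the strip,

$$|G(\theta)|\le\sqrt2\,e^{\Gamma\operatorname{Im}\theta},\qquad\Gamma=\frac{L+n\sinh^2(s)/\sigma^2}{s}.$$

If $|z|\le8\beta$ and $\operatorname{Im}z\ge0$, the principal value $\theta=\arcsin z$ has $\operatorname{Im}\theta\ge0$ and $|\theta|\le2|z|\le16\beta\le s$. Since $g(\bar z)=\overline{g(z)}$, we obtain

$$|g(z)|\le17\sqrt2\,\beta e^{16\beta\Gamma}\le25\beta e^{16\beta\Gamma}\qquad\text{for all }|z|\le8\beta. \tag{4}$$

**Step 3: a polynomial for the threshold.** Let $m_j$ be the homogeneous part of degree $j$ in the Taylor series of $m$ at 0. Then $g(z)=\sum_jm_j(v)z^j$, and Cauchy's estimate with (4) gives

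$$|m_j(v)|(4\beta)^j\le25\beta e^{16\beta\Gamma}2^{-j}.$$

For $D=\lceil24\beta\Gamma+5\rceil$, the terms with $j>D$ sum to at most $\beta$. Also $|g(4\beta)-4\beta v_{(r)}|\le\beta$. Hence the polynomial

$$v\mapsto\frac1{4\beta}\sum_{j\le D}(4\beta)^jm_j(v)$$

is within $1/2$ of $v_{(r)}$ on all of $\{-1,1\}^n$. Theorem 2.5 gives $24\beta\Gamma+6\ge c_0\sqrt\alpha\,n$. For large $n$, it follows that $\Gamma\ge\lambda n/\beta$.

**Step 4: conclusion.** We have

$$\sinh^2s=\frac{u^2}{4(1+u)}\le\frac u4\log(1+u)=\frac{us}2.$$

Therefore

$$L=s\Gamma-\frac{n\sinh^2s}{\sigma^2}\ge\frac{\lambda ns}{2\beta}\ge\frac{\lambda^2}4n\kappa,$$

where the last step uses $\log(1+\lambda t)\ge\lambda\log(1+t)$. Since $s\ge16\beta$, we also have $L\ge8\lambda n\ge1$ for large $n$. Thus $e^L-1\ge e^{L/2}$, which proves both assertions. ∎

### A.2 Proof of Lemma 4.2

Work on the torus $[-\pi,\pi]^n$ with normalized measure, and write $\|\cdot\|$ for the $L^2$ norm. Put $d(\theta)=\max_j|e^{\mathrm i\theta_j}-1|$. We construct a probability density $J$, even in each coordinate, whose frequencies satisfy $\|\ell\|_2\le4N\sqrt n$ and for which $\int d\cdot J\le10/N$.

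Let $w(t)$ be proportional to $(1+\cos Nt)\mathbb 1\{|t|\le\pi/N\}$, with $\|w\|=1$. This function has a Lipschitz derivative, and direct integration gives $\|w'\|^2=N^2/3$ and $\|w''\|^2=N^4/3$.

Set $\psi_0(\theta)=\prod_iw(\theta_i)$. By Parseval's identity, $|\widehat\psi_0(\ell)|^2$ is a product probability law on $\mathbb Z^n$. Under this law, $\|\ell\|_2^2$ has mean $nN^2/3$ and variance $2nN^4/9$. With $R=N\sqrt n$, Chebyshev's inequality gives

$$\sum_{\|\ell\|_2>R}|\widehat\psi_0(\ell)|^2\le\frac1{2n}.$$

Let $\eta(\ell)=\min\{1,(\|\ell\|_2/R-1)_+\}$. Define $\xi$ by $\widehat\xi=\eta\widehat\psi_0$, and let $\psi=\psi_0-\xi$. The frequencies of $\psi$ have norm at most $2R$, and

$$\|\xi\|^2\le\frac1{2n},\qquad\|\psi\|^2\ge\frac12.$$

Multiplication by $e^{\mathrm i\theta_j}$ shifts Fourier coefficients by one unit. Since $0\le\eta\le1$ and $\eta$ is $1/R$-Lipschitz,

$$\|(e^{\mathrm i\theta_j}-1)\xi\|\le\|(e^{\mathrm i\theta_j}-1)\psi_0\|+\frac1R\le\frac{\pi+1}N.$$

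Summing the squares over $j$ gives $\|d\cdot\xi\|\le(\pi+1)\sqrt n/N$.

On the support of $\psi_0$ we have $d\le\pi/N$, and outside it we have $\psi=-\xi$. Hence

$$\int d\cdot|\psi|^2\le\frac\pi N\|\psi\|^2+\|\xi\|\,\|d\cdot\xi\|\le\frac\pi N\|\psi\|^2+\frac{\pi+1}{\sqrt2N}.$$

The density $J=|\psi|^2/\|\psi\|^2$ therefore has the required properties.

Let $F(a)$ be the $r$-th smallest of $2\cos a_1,\dots,2\cos a_n$. Order statistics are 1-Lipschitz in the maximum norm, so $|F(a-\theta)-F(a)|\le2d(\theta)$. Thus $|F*J-F|\le20/N$.

The Fourier coefficients $c_\ell$ of $F*J$ are real, even in each coordinate, bounded by 2, and zero for $\|\ell\|_2>4R$. So $(F*J)(a)=\sum_\ell c_\ell\prod_i\cos(\ell_ia_i)$. Substituting $x_i=2\cos a_i$ proves the lemma. ∎

### A.3 Proof of Theorem 4.4

The variable $\zeta=Z_i+\mathrm iZ'$ is rotation invariant, so $\mathbb E\zeta^j=0$ for $j\ge1$. Consequently $\mathbb EH_j(Y_i)=T_j(x_i/2)$. By independence $\mathbb EO=p(x)$, which is within $\beta/2$ of $x_{(r)}$.

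To bound the second moment, we first show that

$$|T_j((t+z)/2)|\le(1+2|z|)^j\qquad(t\in[-1,1],\ z\in\mathbb C).$$

Write $(t+z)/2=\cos\theta$ and $y=|\operatorname{Im}\theta|$, so that the left side is at most $e^{jy}$. If $y>0$, the point $\cos\theta$ lies on the ellipse with semi-axes $\cosh y$ and $\sinh y$. The interior of this ellipse is convex, and it contains both $t$ and the open disc of radius $\sinh y$. Hence $|z|\ge\sinh y$, and $e^y\le1+2\sinh y\le1+2|z|$.

For $j\ge1$, the inequality $2\sigma|\zeta|\le8j\sigma^2+|\zeta|^2/(8j)$ gives

$$1+2\sigma|\zeta|\le(1+8j\sigma^2)e^{|\zeta|^2/(8j)}.$$

By Jensen's inequality and $\mathbb Ee^{|\zeta|^2/4}=2$,

$$\mathbb EH_j(Y_i)^2\le\mathbb E(1+2\sigma|\zeta|)^{2j}\le2(1+8j\sigma^2)^{2j}.$$

This bound also holds for $j=0$.

Monotonicity for $j\le N$ and concavity for $j\ge N$ give

$$j\log(1+8j\sigma^2)\le(1+j^2/N^2)\,N\log(1+8N\sigma^2).$$

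Every index $\ell$ in $p$ satisfies $\sum_i(1+\ell_i^2/N^2)\le17n$. It also satisfies $\|\ell\|_1\le4Nn$, so the number of indices is at most

$$e^{4n}\Big(\sum_{j\in\mathbb Z}e^{-|j|/N}\Big)^n\le(3e^4N)^n.$$

Independence and the triangle inequality in $L^2$ now give

$$(\mathbb EO^2)^{1/2}\le S:=2\,(3\sqrt2e^4N)^n\,(1+8N\sigma^2)^{17nN}. \tag{5}$$

Since $N\le41/\beta$, we have $\log S=O(n(\kappa+\log(1/\beta)))$. Lemma 2.4 gives privacy, bias at most $3\beta/4$, and range $\coth(\epsilon/2)S^2/\beta$. ∎

### A.4 Proof of Corollary 4.5

The hypotheses give

$$\kappa\ge(\log2)\min\{1/\beta,\sigma^2/\beta^2\}\ge(\log2)\log(1/\beta).$$

The upper bound therefore follows from Theorem 4.4. For small $\beta$ the hypotheses also give $\beta\le c\min(1,\sigma)$. Theorem 4.1 then yields $\log W_G\ge cn\kappa/2$ for large $n$.

There are adjacent datasets with quantiles $-1$ and $1$. Under $\epsilon$-differential privacy, their output laws have total variation distance at most $\tanh(\epsilon/2)$. Hence $2(1-\beta)\le2W_G\tanh(\epsilon/2)$, so $\log W_G\ge\log\coth(\epsilon/2)-\log2$. Averaging the two lower bounds completes the proof. ∎

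## B Locally private randomization

### B.1 Proof of Lemma 5.1

Let $V$ be the maximum in the statement, which we may assume is finite. Let $\eta\le1/4$ be a small positive constant, fixed below. The constants $c_0,c_1,c_2$ in this proof depend only on $\beta_0$ and $\chi_0$, and not on $\eta$.

**Step 1: parameters.** Put

$$K=\lceil\eta n\min(1,\rho_\chi^{2/3})\rceil,\qquad k'=\min(k,\lceil K/2\rceil),\qquad\gamma=\max(\sqrt\beta,e^{-K}),\qquad D=\deg_\gamma(K,k').$$

We have $n\min(1,\rho_\chi^{2/3})\ge\chi_0^{-4/3}n^{2/3}h^{1/3}$. Thus $K\ge\eta\chi_0^{-4/3}h$. For large $n$ we also get $K\le2\eta n\min(1,\rho_\chi^{2/3})\le n/2$.

The definitions give $\log(1/\gamma)\le K$ and $\min\{K,k'+\log(1/\gamma)\}\ge\frac12\min(K,h)$. Apply Theorem 2.5 with $\gamma_0=\max(\sqrt{\beta_0},1/e)$ to obtain

$$D\ge c_1\sqrt{\eta hK},\qquad\gamma\ge e^{-D/c_0}. \tag{6}$$

Define $R>0$ by $R^2=nD/(2e^2\chi^2K^2)$. By (6),

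$$R^2\ge\frac{c_1\sqrt\eta}{2e^2}\,\rho_\chi\,(n/K)^{3/2}\ge\frac{c_2}\eta\max(1,\rho_\chi).$$

We can therefore fix $\eta$ so small that

$$\tfrac12(1-\sqrt{\beta_0})\,e^{-1/c_0}R\ge2\max(1,\rho_\chi)^{1/2}. \tag{7}$$

In particular $R\ge2$.

**Step 2: expansion of the mean.** Fix $k-k'$ records at $+1$. Encode the remaining $n'\ge n/2$ records by $b\in\{0,1\}^{n'}$, with $b_i=1$ standing for $+1$. The target is then $\mathrm{thr}_{k'}(\sum_ib_i)$.

Let $\xi_i$ be the function $dP_1/dP_{-1}-1$ evaluated at the $i$-th observation. Under $b=0$, the $\xi_i$ are independent and centered, with variance at most $\chi^2$. Changing measure gives

$$\mathbb E_bM=\mathbb E_0\Big[M\prod_i(1+b_i\xi_i)\Big]=\sum_{I\subseteq[n']}a_I\prod_{i\in I}b_i,\qquad a_I=\mathbb E_0\Big[M\prod_{i\in I}\xi_i\Big].$$

The products $\prod_{i\in I}\xi_i$ are orthogonal. Bessel's inequality therefore gives $\sum_{|I|=j}a_I^2\le V^2\chi^{2j}$ for $j\ge1$. The average $\bar a_j$ of $a_I$ over $|I|=j$ satisfies $|\bar a_j|\le V\chi^j\binom{n'}j^{-1/2}$.

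Averaging $\mathbb E_bM$ over all $b$ of weight $s$ gives $\sum_j\bar a_j\binom sj$. This quantity is within $\beta$ of $\mathrm{thr}_{k'}(s)$.

**Step 3: truncation.** For integers $0\le s\le K$ and $D\le j\le n'$,

$$|\bar a_j|\binom sj\le V\chi^j\Big(\frac{eK}j\Big)^j\Big(\frac{2j}n\Big)^{j/2}\le VR^{-j}.$$

Keeping only the terms with $j<D$ gives a polynomial of degree below $D$, with error at most $\beta+2VR^{-D}$ on $\{0,\dots,K\}$. By the definition of $D$, this bound must exceed $\gamma$.

Now $\beta\le\gamma\sqrt{\beta_0}$ and $D\ge1$. Using (6) and (7),

$$V\ge\tfrac12(1-\sqrt{\beta_0})\,\gamma R^D\ge\big(2\max(1,\rho_\chi)^{1/2}\big)^D.$$

Finally, (6) gives $D\ge c_1\eta\sqrt{nh}\min(1,\rho_\chi^{1/3})$. Taking logarithms proves the claim, both for $\rho_\chi\le1$ and for $\rho_\chi>1$. ∎

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

We recall the reduction of [KOV15]. Restrict the protocol to $x=2b-1$ with $b\in\{0,1\}^n$, and let $Q_b$ be the law of the transcript. By privacy, these laws are mutually absolutely continuous.

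Given the earlier messages and the public coins, each message depends only on its sender's record and coins. The likelihood ratio therefore factors over users:

$$\frac{dQ_b}{dQ_0}=\prod_iL_i^{b_i}.$$

Privacy gives $e^{-\epsilon}\le L_i\le e^\epsilon$.

Let $\pi(y\mid b)$ be the channel that reports a bit correctly with probability $e^\epsilon/(1+e^\epsilon)$. Its two vectors $(\pi(y\mid0),\pi(y\mid1))$ are proportional to $(1,e^{-\epsilon})$ and $(1,e^\epsilon)$. So $(1,L_i)$ is a nonnegative combination of them. Multiplying out,

$$Q_b=\sum_{y\in\{0,1\}^n}\pi^{\otimes n}(y\mid b)\,Q^y$$

for nonnegative measures $Q^y$ that do not depend on $b$. Take total masses on both sides. Since $\pi^{\otimes n}$ is an invertible stochastic matrix, each $Q^y$ has mass 1.

The transcript can thus be simulated from independent uses of $\pi$. The chi-square divergence of $\pi$ is $4\sinh^2(\epsilon/2)\le4\epsilon^2$. Lemma 5.1, with $\chi=2\epsilon$, $\chi_0=2$ and $\rho_\chi=\rho/4$, proves Theorem 5.2.

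For Corollary 5.3, the chi-square divergence of $\mathcal N(1,\sigma^2)$ from $\mathcal N(-1,\sigma^2)$ is the constant $e^{4/\sigma^2}-1$, and $h=\Theta(n)$. Lemma 5.1 gives the lower bound. Theorem 4.4, applied with bias $\min(\beta,1/2)$, gives the upper bound. ∎

### B.3 Proof of Theorem 5.5

Each user sends two $\epsilon/2$-private reports, so the protocol is $\epsilon$-locally private.

Write $s=\sum_ib_i$. We have $s\ge k$ exactly when $x_{(r)}>U$, so $\mathbb E_U\mathrm{thr}_k(s)=x_{(r)}$. It therefore suffices to bound the bias for $\mathrm{thr}_k(s)$ at each fixed $b$.

The variable $B_i$ has mean $b_i$ and variance $1/(4\sinh^2(\epsilon/4))\le4/\epsilon^2$. Its two possible values differ by $\coth(\epsilon/4)\le5/\epsilon$, and $|B_i|+|1-B_i|=\coth(\epsilon/4)$. Since $\epsilon\le1$, we also have $n\rho^{2/3}\ge h$ and $\Lambda\ge h\log2$.

**The case $h=n$.** Here $K=n$, and

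$$O=\sum_{a\in\{0,1\}^n}\mathrm{thr}_k\Big(\sum_ia_i\Big)\prod_iB_i^{a_i}(1-B_i)^{1-a_i}.$$

This is unbiased, and $|O|\le(5/\epsilon)^n=e^{O(\Lambda)}$.

From now on assume $h<n$, so that $\beta\ge e^{-h}$. We show that $O$ has bias at most $\beta/2$ and second moment $e^{O(\Lambda)}$. Lemma 2.4(1) then completes the proof.

**The second moment of the polynomial.** Either $K=n$ or $K\ge4h\ge4k$, so Theorem 2.5 applies. The degree $D$ of $P$ satisfies $1\le D\le K$ and $D\le C_1\sqrt{hK}$, with $C_1$ absolute and independent of $A$.

Apply Lagrange interpolation at the nodes $0,g,\dots,Dg$, where $g=\lfloor K/D\rfloor\ge K/(2D)$. At these nodes $|P|\le2$. Hence, for every complex $z$,

$$|P(z)|\le2\sum_{j=0}^D\frac{(|z|+K)^D}{g^Dj!(D-j)!}\le\big(22(1+|z|/K)\big)^D.$$

A mixed derivative of $\widetilde P$ at $b$, taken in $j\le D$ distinct variables, is a $j$-th forward difference of $P$ at an integer in $[0,s]$. It therefore equals $P^{(j)}(t)$ for some $t\in[0,s+K]$. Put $u=s/K$. Cauchy's estimate on a circle of radius $K$ bounds this derivative by $j!K^{-j}(22(3+u))^D$. Mixed derivatives of higher order vanish.

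Expand $\widetilde P(B)$ around $b$. Products of distinct centered variables $B_i-b_i$ are orthogonal, and $\binom nj(j!)^2\le(nD)^j$ for $j\le D$. Set

$$I=\frac{\epsilon^2K^2}n=\frac{\sqrt{hK}}\rho\Big(\frac Kn\Big)^{3/2}.$$

Then

$$\mathbb E\widetilde P(B)^2\le(22(3+u))^{2D}\sum_{j=0}^D\Big(\frac{4D}I\Big)^j\le(22(3+u))^{2D}\Big(1+\frac{4D}I\Big)^D. \tag{8}$$

**The case $K=n$.** Here $O=\widetilde P(B)$ has mean $P(s)$, so its bias is at most $\beta/4$. We have $u\le1$, $D\le C_1\sqrt{nh}$, $D/I\le C_1\rho$ and $\rho\ge(2A)^{-3/2}$. The right side of (8) is therefore $e^{O(\Lambda)}$.

**The case $K<n$.** Here $\rho<1$ and $K\le2An\rho^{2/3}$, so $D=O(\Lambda)$. Also $I\ge A^{3/2}\sqrt{hK}$. Fix the absolute constant $A$ so large that $I\ge1200\max(h,D)$. Then $e^{-I/200}\le e^{-6h}\le\beta/8$.

The test statistic $\sum_iB_i'$ is independent of $B$. By Hoeffding's inequality, it deviates from $s$ by at least $t$ in a given direction with probability at most $\exp(-2t^2\epsilon^2/(25n))$. There are three ranges of $s$.

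- If $s<k\le K/4$, the test fires with probability at most $e^{-I/200}$. The bias is at most $\beta/4+2e^{-I/200}\le\beta/2$.
- If $k\le s\le K$, both branches have mean within $\beta/4$ of the target 1.
- If $s>K$, then $u>1$, and the test fails to fire with probability at most $e^{-u^2I/50}$. By (8),
$$\mathbb E(O-1)^2\le4(88u)^{2D}2^De^{-u^2I/50}\le e^{12Du^2-u^2I/50}\le e^{-I/100}.$$
So the bias is at most $\beta/8$, and $\mathbb EO^2\le4$.

In the first two ranges $u\le1$, and (8) gives $\mathbb EO^2\le1+88^{2D}2^D=e^{O(\Lambda)}$. Thus in every case the bias is at most $\beta/2$ and the second moment is $e^{O(\Lambda)}$. ∎
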